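# Stochastic second-order-cone complementarity problems: the optimal number of scenarios in expected residual minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the expected residual minimization (ERM) formulation of an affine stochastic second-order-cone complementarity problem in $\mathbb R^n$, $n\ge2$, and ask how many scenarios are needed to approximate its objective within $\varepsilon$, uniformly on a cube. The cone is fixed, the data are bounded, and the random vector has a bounded density conditional on the random matrix. Scenarios and weights may depend on the distribution. For every locally Lipschitz merit function comparable to the squared natural residual, we prove a worst-case lower bound of $\varepsilon^{-(n-1)/(n+2)}$ scenarios, even for strongly monotone problems. We construct a merit function that attains this bound on every product of second-order cones. We also determine the exponents of the natural residual and Fischer–Burmeister functions on all such products. On a single cone they are $2n/(n+3)$ and $(n-1)/(n+1)$, respectively, whereas Monte Carlo sampling has exponent $2$. All these bounds hold up to logarithmic factors.

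**Keywords** SSOCCP · ERM formulation · scenario approximation · complementarity function · lower bound

## 1 Introduction

Let $\mathcal K^\ell:=\{(s_1,s_2)\in\mathbb R\times\mathbb R^{\ell-1}\mid \|s_2\|\le s_1\}$ be the second-order cone (SOC), with $\mathcal K^1=\mathbb R_+$, and let
$$\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad n:=n_1+\cdots+n_m\ge2 .$$
We order the factors so that $\nu:=n_1$ is the smallest dimension, and put $\bar\nu:=\max\{\nu,2\}$.

A vector $s\in\mathbb R^\ell$ has spectral values $\lambda_j(s):=s_1+(-1)^j\|s_2\|$ for $j=1,2$. If $s_2\ne0$, its spectral vectors are $u^j(s):=\frac12(1,(-1)^js_2/\|s_2\|)$. Its Jordan square is $s^2:=(\|s\|^2,2s_1s_2)$, and the identity is $e:=(1,0)$. The square root and the projection $[\cdot]_+$ onto the cone act on the spectral values. The natural residual and Fischer–Burmeister functions [7] are
$$\phi_{\rm NR}(s,t):=s-[s-t]_+,\qquad \phi_{\rm FB}(s,t):=s+t-(s^2+t^2)^{1/2}.$$
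Applied blockwise, they give maps $\Phi_{\rm NR}$ and $\Phi_{\rm FB}$ that vanish exactly when $x,y\in\mathcal K$ and $x^Ty=0$. We write $\Psi_{\rm NR}:=\|\Phi_{\rm NR}\|^2$ and $\Psi_{\rm FB}:=\|\Phi_{\rm FB}\|^2$.

More generally, let $\mathcal M$ be the class of locally Lipschitz functions $\Psi:\mathbb R^{2n}\to\mathbb R$ such that
$$c_1\Psi_{\rm NR}\le\Psi\le c_2\Psi_{\rm NR}\tag{1}$$
for some $c_1,c_2>0$. Its members provide the same error bounds as $\Psi_{\rm NR}$, up to constants. It is known that $\Psi_{\rm FB}\in\mathcal M$ [1].

The affine stochastic SOC complementarity problem (SSOCCP) with random data $\xi=(M,q)$ asks for $x$ such that, almost surely,
$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad x^T(Mx+q)=0.$$
Such a vector rarely exists. If $\xi$ has law $P$, the ERM formulation instead minimizes
$$\theta_P(x):=\mathbb E_P[f(x,\xi)],\qquad f(x,\xi):=\Psi(x,Mx+q).\tag{2}$$

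Chen and Fukushima [5] introduced this approach for the orthant. Lin, Luo, Zhang and Zhang [9] extended it to second-order cones, and (2) is their model (45). They compare $\phi_{\rm NR}$ with $\phi_{\rm FB}$. For a model with a deterministic slack variable, they also derive exponential convergence of Monte Carlo approximations from a bound on the uniform error over a compact set. Monte Carlo approximation was subsequently analyzed for the affine problem [16] and for new complementarity functions [14, 17]. By the central limit theorem, independent sampling generally needs order $\varepsilon^{-2}$ scenarios for accuracy $\varepsilon$.

In this paper, we determine how far this number can be lowered by choosing the scenarios and the merit function as well as possible. Put
$$X:=[-1,1]^n,\qquad \Xi:=\{(M,q)\mid \|M\|\le5,\ q\in[-1,1]^n\}.$$
Let $\mathcal P$ consist of the laws on $\Xi$ under which $q$, conditional on $M$, has a Lebesgue density at most $1$. The upper bounds below hold, with the same proofs, for any other fixed bounds on the data and the density. Let $N_\Psi(P,\varepsilon)$ be the least $N$ for which there are $\xi^1,\dots,\xi^N\in\operatorname{supp}P$ and probabilities $\pi_1,\dots,\pi_N$ with
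$$\sup_{x\in X}\Big|\theta_P(x)-\sum_{i=1}^N\pi_if(x,\xi^i)\Big|\le\varepsilon,\tag{3}$$
and let $N_\Psi(\varepsilon):=\sup_{P\in\mathcal P}N_\Psi(P,\varepsilon)$. Define
$$\kappa_*:=\frac{n-1}{n+2},\qquad \kappa_{\rm FB}:=\max\Big\{\frac{2(n-1)}{n+\bar\nu+2},\ \frac{2(n-\nu)}{n-\nu+5}\Big\},\qquad \kappa_{\rm NR}:=\frac{2n}{n+3}.$$
We construct a function $\Psi_*\in\mathcal M$ and prove that
$$\frac{c\,\varepsilon^{-\kappa}}{\log(1/\varepsilon)}\le N_\Psi(\varepsilon)\le C\varepsilon^{-\kappa}\log^2(1/\varepsilon)\tag{4}$$
for $(\Psi,\kappa)=(\Psi_*,\kappa_*)$, $(\Psi_{\rm FB},\kappa_{\rm FB})$ and $(\Psi_{\rm NR},\kappa_{\rm NR})$. The lower bound with $\kappa_*$ holds for **every** $\Psi\in\mathcal M$. Thus $\kappa_*$ is the best exponent in this class, and it is less than $1$ in every dimension.

The criterion (3) belongs to problem-based scenario generation [8], which refines reduction in a probability metric [6]. The closest sharp results that we know concern zonoids [3, 10] and mixtures of the ridge functions $[a^Tx+b]_+^r$. For these mixtures the exponent is $2n/(n+2r+1)$ [12, 13], which tends to the Monte Carlo exponent as $n$ grows. The value $\kappa_{\rm NR}$ agrees with the case $r=1$. The value $\kappa_*$, and the dependence of $\kappa_{\rm FB}$ on the cone, involve singularities of higher codimension, which ridge functions do not have. We borrow repeated partial coloring from [10, 12], adaptive dyadic partitions from [2], and the use of metric entropy for lower bounds from [13].

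Section 2 contains the upper bounds and the construction of $\Psi_*$. Section 3 contains the lower bounds, and Section 4 compares the three functions.

Throughout, $\varepsilon>0$ is sufficiently small. Positive constants $c,C$ may depend on $\mathcal K$, on $\Psi$ and on orders of differentiation, but not on $P$ or $\varepsilon$. We write $B(w,h)$ for a closed ball and $\nabla^p$ for the derivative of order $p$. The smallest absolute value of a spectral value of a block of $x$ is denoted by $\sigma(x)$; for one block, $\sigma(s)=\big||s_1|-\|s_2\|\big|$. The function $\sigma$ is $\sqrt2$-Lipschitz, and $\{\sigma\le a\}$ has volume $O(a)$ in any fixed bounded set.

## 2 Upper bounds on the number of scenarios

We first reduce the upper bounds to an integral estimate. The following lemma is Theorem 4 of Lovett and Meka [18], with starting point $0$ and with its tolerance sent to zero by compactness.

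**Lemma 1** [18] *Let $v_1,\dots,v_H\in\mathbb R^I$, and let $a_1,\dots,a_H\ge0$ satisfy $\sum_j\exp(-a_j^2/16)\le I/16$. Then there is $z\in[-1,1]^I$ such that $|v_j^Tz|\le a_j\|v_j\|$ for all $j$, and $|z_i|=1$ for at least $I/2$ indices.*

**Lemma 2** *Let $P$ be a law on $\Xi$, and let $g_1,\dots,g_J$ be continuous on $\Xi$.*

(i) *Some law $P'$ with at most $J+1$ atoms, all in $\operatorname{supp}P$, satisfies $\mathbb E_{P'}g_j=\mathbb E_Pg_j$ for all $j$.*

(ii) *Let $h_1,\dots,h_H$ be continuous, with $H\ge2$. Suppose that each $h_l^2$ is bounded above by some $g_j$ with $\mathbb E_Pg_j\le t$. If $32(J+2)$ atoms are allowed in (i), we can also require*
$$|\mathbb E_{P'}h_l-\mathbb E_Ph_l|\le C\sqrt{t\log H/J}\qquad(l=1,\dots,H).$$

*Proof* Part (i) is Carathéodory's theorem for the compact image of $\operatorname{supp}P$ under $(g_1,\dots,g_J)$.

For (ii), use (i) to start from a finitely supported law that reproduces the expectations of all $g_j$ and $h_l$. Suppose that the current law has $N>32(J+2)$ atoms $\xi^i$, with weights $\pi_i$. At least $N/2$ weights are at most $2/N$. On these indices, apply Lemma 1 with threshold $0$ to $(\pi_i)_i$ and to each $(\pi_ig_j(\xi^i))_i$, and with threshold $4\sqrt{\log H}$ to each $(\pi_ih_l(\xi^i))_i$. The sum of exponentials is $J+2$, so the lemma applies.

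After changing the sign of $z$ if necessary, at least $N/8$ of its entries equal $-1$. Replace the selected weights by $\pi_i(1+z_i)$. The new law has at most $7N/8$ atoms and the same expectations of the $g_j$. The expectation of $h_l$ changes by at most $4\sqrt{2t\log H/N}$. Repeating this step and summing a geometric series proves (ii). ∎

**Definition 1** Let $r\in\{1,2\}$, and let $\Delta:\mathbb R^{2n}\to\mathbb R_+$ be Lipschitz. We call $\Psi$ *$(r,\Delta)$-regular* if, for each integer $p\ge2$ and for $w$ and $h>0$ in bounded sets, some polynomial $T$ of degree less than $p$ satisfies
$$|\Psi-T|\le Ch^p(h+\Delta(w))^{r-p}\quad\text{on }B(w,h).$$

Let $L$ be a Lipschitz constant of $\Delta$. Taylor's theorem, applied when $\Delta(w)>2Lh$, shows that the following two conditions on bounded sets are sufficient.

- (R1) $\Psi$ is smooth on $\{\Delta>0\}$, with $\|\nabla^p\Psi\|\le C\Delta^{r-p}$ for each $p\ge2$.
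- (R2) If $\Delta(w)\le2Lh$, then $\Psi$ is within $Ch^r$ of an affine function on $B(w,h)$.

**Lemma 3** *Let $\Psi\in\mathcal M$ be $(r,\Delta)$-regular. For $k\in\{1,2\}$ and an integer $p\ge2$, put*
$$W(x,h):=\int_{B(0,6\sqrt n)}\big[h^p(h+\Delta(x,y))^{r-p}\big]^k\,dy .$$
*Suppose that, for some $\tau>0$,*
$$\int_XW(x,h)^\tau dx\le Ch^n\log(4/h)\qquad(0<h\le2).\tag{5}$$
*Then the upper bound in (4) holds with $\kappa=\tau$ if $k=1$, and with $\kappa=2\tau/(1+\tau)$ if $k=2$.*

*Proof* For a dyadic subcube $Q$ of $X$ with center $x_Q$ and side $h$, set
$$R_Q(\xi):=h^p\big(h+\Delta(x_Q,Mx_Q+q)\big)^{r-p}.$$
The density assumption gives $\mathbb E_PR_Q^k\le W(x_Q,h)$.

Fix a small $t>0$. Starting from $X$, subdivide a cube whenever $W(x_Q,h)>t$. Since $W\le Ch^{rk}$, subdivision occurs on only $O(\log(1/t))$ levels. Since $\Delta$ is Lipschitz, $W(x_Q,h)\le CW(x,h)$ for $x\in Q$. By (5), the number of cubes subdivided on one level is at most
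$$t^{-\tau}\sum_QW(x_Q,h)^\tau\le Ct^{-\tau}\log(1/t).$$
The final partition therefore has at most $Ct^{-\tau}\log^2(1/t)$ cubes, and each has $\mathbb E_PR_Q^k\le t$.

On each final cube, interpolate $f(\cdot,\xi)$ on the equally spaced tensor grid of $p^n$ nodes, and denote the remainder by $\rho(x,\xi)$. The interpolation operators are uniformly bounded and reproduce polynomials of degree less than $p$. For $x\in Q$, the point $(x,Mx+q)$ is within $3\sqrt n\,h$ of $(x_Q,Mx_Q+q)$. Regularity thus gives
$$|\rho(x,\xi)|\le C_0R_Q(\xi)\qquad(x\in Q).$$

Let the $g_j$ be the functions $R_Q^k$ and the functions $f(x,\cdot)$ at all nodes $x$. Adding zero functions, we may take $J=\lceil Ct^{-\tau}\log^2(1/t)\rceil$. Any law $P'$ reproducing their expectations satisfies
$$\theta_{P'}(x)-\theta_P(x)=\mathbb E_{P'}\rho(x,\xi)-\mathbb E_P\rho(x,\xi).$$

If $k=1$, the law from Lemma 2(i) has error at most $2C_0t$, and we take $t=\varepsilon/(2C_0)$.

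If $k=2$, take $t=\varepsilon^{2/(1+\tau)}$. Apply Lemma 2(ii) to the functions $\rho(x,\cdot)/C_0$, where $x$ ranges over a $c\varepsilon$-net of $X$ of size $O(\varepsilon^{-n})$. The error on the net is at most
$$C\sqrt{t\log(1/\varepsilon)/J}\le C\varepsilon/\sqrt{\log(1/\varepsilon)}\le\varepsilon/2.$$
As $f$ is Lipschitz on $X\times\Xi$, the error on $X$ is at most $\varepsilon$ when $c$ is small. ∎

### 2.1 The case of $\phi_{\rm NR}$

For $\mu\ge0$, the smoothing used in [7, 9] can be written blockwise as
$$\Phi^\mu(x,y):=\tfrac12\big(x+y-((x-y)^2+4\mu^2e)^{1/2}\big).$$
We have $\Phi^0=\Phi_{\rm NR}$, and the spectral decomposition gives
$$\|\Phi^\mu-\Phi^{\mu'}\|\le\sqrt m\,|\mu-\mu'|.\tag{6}$$
The next estimate will be used both here and in Subsection 2.3.

**Lemma 4** *For $w=(x,y)$ and $v\ge0$, put $F(w,v):=\Phi^{\sqrt v}(w)$. Then $F$ extends smoothly to a neighborhood of each point with $\sigma(x-y)+\sqrt v>0$. At such a point,*
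$$\|\nabla_w^i\partial_v^jF\|\le C\big(\sigma(x-y)+\sqrt v\big)^{1-i-2j}\qquad(i+j\ge1).$$

*Proof* The exponents are nonpositive, so it suffices to treat $S(z,v):=(z^2+4ve)^{1/2}$ on one block. Let $a_l:=(\lambda_l(z)^2+4v)^{1/2}$ and $A:=a_1+a_2$. Then
$$S=(A/2,\ 2z_1z_2/A),\qquad A^2=2\|z\|^2+8v+2a_1a_2.$$
Since $(a_1a_2)^2$ is a polynomial in $(z,v)$, the map $S$ is smooth wherever $a_1a_2>0$.

Because $S(az,a^2v)=aS(z,v)$ for $a>0$, we need the estimate only on the compact set $\{\|z\|^2+v=1,\ v\ge0\}$. At its points with $a_1a_2=0$ we have $z_2\ne0$, so the spectral values and vectors are smooth nearby. There the estimate follows from $S=a_1u^1+a_2u^2$, the chain rule, and the scalar bound
$$|\partial_\lambda^i\partial_v^j(\lambda^2+4v)^{1/2}|\le C(\lambda^2+4v)^{(1-i-2j)/2}.$$
Away from those points it follows from compactness. ∎

**Theorem 1** *We have $N_{\Psi_{\rm NR}}(\varepsilon)\le C\varepsilon^{-\kappa_{\rm NR}}\log^2(1/\varepsilon)$.*

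*Proof* Take $r=1$ and $\Delta(x,y)=\sigma(x-y)$. Lemma 4 with $v=0$ gives (R1), and local Lipschitz continuity gives (R2). For $k=p=2$,
$$W(x,h)=h^4\int_{B(0,6\sqrt n)}(h+\sigma(x-y))^{-2}dy\le Ch^3.$$
Hence Lemma 3 applies with $\tau=n/3$. ∎

### 2.2 The case of $\phi_{\rm FB}$

We need a formula that displays the singularity of $\psi:=\|\phi_{\rm FB}\|^2$ on a block of dimension $\ell$. For $\omega=(s,t)\ne0$, define
$$G:=\big(s_1^2+t_1^2-\|s_2\|^2-\|t_2\|^2,\ \ 2(s_1t_2-t_1s_2)\big),$$
$$\gamma:=\frac{G}{2\|\omega\|^2},\qquad V:=(s_1+t_1,\ t_2-s_2).$$
With $\zeta:=s^2+t^2$, expansion gives
$$\lambda_1(\zeta)\lambda_2(\zeta)=\|G\|^2,\qquad (s+t)^T\zeta=2(s_1+t_1)\|\omega\|^2-V^TG .$$
Comparing spectral values gives $\zeta^{1/2}=(\zeta+\|G\|e)/(2\|\omega\|^2+2\|G\|)^{1/2}$. Since $\|\zeta^{1/2}\|^2=\|\omega\|^2$, we obtain
$$\psi(s,t)=\|s+t\|^2+\|\omega\|^2-2\sqrt2\,\|\omega\|\,V^T\Theta(\gamma),\qquad \Theta(\gamma):=\frac{(1+\|\gamma\|)e-\gamma}{\sqrt{1+2\|\gamma\|}}.\tag{7}$$
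Here $\|\gamma\|\le\frac12$. Moreover,
$$\Theta(\gamma)=e-\gamma+b_1(\|\gamma\|)\|\gamma\|^2e+b_2(\|\gamma\|)\|\gamma\|\gamma,\tag{8}$$
where $b_1,b_2$ are smooth on $[0,\frac12]$, with $b_1(0)=\frac12$ and $b_2(0)=1$.

By (8), $\Theta$ has a Lipschitz derivative, and $\|\nabla^p\Theta(\gamma)\|\le C\|\gamma\|^{2-p}$ for $p\ge2$ and $\gamma\ne0$. Put $\Delta_0(s,t):=\|G\|/\|\omega\|$, with $\Delta_0(0,0):=0$. This function is Lipschitz, because $G/\|\omega\|$ is positively homogeneous of degree one and smooth off the origin.

Apply the chain rule to (7) at $\|\omega\|=1$ and then use homogeneity. It follows that $\nabla\psi$ is Lipschitz, a known fact (see [4]), and that
$$\|\nabla^p\psi\|\le C\Delta_0^{2-p}\qquad(p\ge2,\ \Delta_0>0).\tag{9}$$

**Lemma 5** *We have $\Delta_0(s,t)\ge\max\{\sigma(s),\sigma(t)\}$. If $\ell\ge2$ and $s,t$ are restricted to a bounded set, then*
$$\operatorname{vol}\{t\mid\Delta_0(s,t)\le a\}\le Ca^{\ell-1}(a+\|s\|)^{2-\ell}\qquad(a>0).$$
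*If $\ell=1$, this volume is at most $2a$.*

*Proof* The function $\lambda_1$ is superadditive, and $\lambda_2(\zeta)\ge\|\omega\|^2$. Therefore
$$\Delta_0^2\ge\lambda_1(\zeta)\ge\sigma(s)^2+\sigma(t)^2.$$
This proves the first assertion and the case $\ell=1$. It also gives the volume bound $Ca$, which suffices when $\|s\|\le10a$.

Suppose that $\|s\|>10a$ and that the set is nonempty. Then $\sigma(s)\le a$, so $|s_1|\ge\|s\|/2$. Every $t$ in the set satisfies
$$\|t_2-t_1s_2/s_1\|\le Ca/\|s\|,\qquad \big|\|t_2\|-|t_1|\big|\le a .$$
A sphere in $\mathbb R^{\ell-1}$ meets a ball of radius $R$ in area at most $CR^{\ell-2}$. For fixed $t_1$, the admissible $t_2$ thus have volume at most $Ca(a/\|s\|)^{\ell-2}$. Integration in $t_1$ completes the proof. ∎

**Theorem 2** *We have $N_{\Psi_{\rm FB}}(\varepsilon)\le C\varepsilon^{-\kappa_{\rm FB}}\log^2(1/\varepsilon)$.*

*Proof* Let $\Delta$ be the minimum of $\Delta_0$ over the blocks. By (9) and the Lipschitz continuity of the gradient, $\Psi_{\rm FB}$ is $(2,\Delta)$-regular. Take $k=2$ and
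$$\tau:=\max\Big\{\frac{n-1}{\bar\nu+3},\ \frac{n-\nu}5\Big\},$$
and choose $p$ with $\tau(2p-n-3)\ge2$.

We have $W\le\sum_iW_i$, where $W_i$ is defined using $\Delta_0$ on block $i$. It suffices to verify (5) for each $W_i$. Let $s$ be that block of $x$, and let $\ell=n_i$.

If $\ell\ge2$, summing Lemma 5 over the dyadic values $a=2^j(h+\sigma(s))$, $j\ge0$, gives
$$W_i(x,h)\le Ch^{2p}(h+\sigma(s))^{\ell+3-2p}(h+\|s\|)^{2-\ell}.$$
Consequently,
$$W_i^\tau\le Ch^{\tau(\ell+3)}(1+\sigma(s)/h)^{-2}(h+\|s_2\|)^{\tau(2-\ell)}.$$
Integrating first in $s_1$ and then in polar coordinates in $s_2$, we get
$$\begin{aligned}\int_XW_i^\tau dx&\le Ch^{\tau(\ell+3)+1}\int_0^{\sqrt n}(h+b)^{(\ell-2)(1-\tau)}db\\&\le C\log(4/h)\max\{h^{\tau(\ell+3)+1},h^{5\tau+\ell}\}.\end{aligned}$$
Both exponents are at least $n$, since $\ell\ge\bar\nu\ge\nu$.

If $\ell=1$, the same calculation gives $W_i\le Ch^5(1+|s|/h)^{5-2p}$. Hence $\int_XW_i^\tau dx\le Ch^{5\tau+1}\le Ch^n$.

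Lemma 3 now applies, and $2\tau/(1+\tau)=\kappa_{\rm FB}$. ∎

### 2.3 A self-smoothed natural residual

Fix $\eta\in(0,1)$. By (6), the map $\mu\mapsto\eta\|\Phi^\mu(w)\|/\sqrt m$ is a contraction of $[0,\infty)$. Let $\mu(w)$ be its fixed point, and define
$$\Phi_*(w):=\Phi^{\mu(w)}(w),\qquad \Psi_*(w):=\|\Phi_*(w)\|^2=m\mu(w)^2/\eta^2.$$
Smoothing Newton methods also tie the smoothing parameter to a residual; see, e.g., [11]. Here the relation defines the merit function itself, with one parameter shared by all blocks. Its effect is to remove every singularity except those at complementary pairs that fail strict complementarity.

**Theorem 3** *The map $\Phi_*$ is Lipschitz and satisfies*
$$(1+\eta)^{-1}\|\Phi_{\rm NR}\|\le\|\Phi_*\|\le(1-\eta)^{-1}\|\Phi_{\rm NR}\|.\tag{10}$$
*Thus $\Psi_*\in\mathcal M$. Moreover, $N_{\Psi_*}(\varepsilon)\le C\varepsilon^{-\kappa_*}\log^2(1/\varepsilon)$.*

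*Proof* By Lemma 4, the maps $\Phi^\mu$ have a common Lipschitz constant. The contraction property and (6) then show that $\mu(\cdot)$ and $\Phi_*$ are Lipschitz. Also $\|\Phi_*-\Phi_{\rm NR}\|\le\sqrt m\,\mu=\eta\|\Phi_*\|$, which gives (10).

We next show that $\Psi_*$ is $(2,\Delta)$-regular for
$$\Delta(x,y):=\sigma(x-y)+\|\Phi_{\rm NR}(x,y)\|.$$
Condition (R2) holds with the zero function, because $\Psi_*\le C\Delta^2$.

For (R1), fix $w_0=(x_0,y_0)$ with $a:=\Delta(w_0)>0$, and let $\mu_0:=\mu(w_0)$. By (10), $a$ is comparable to $\sigma(x_0-y_0)+\mu_0$. Consider the equation
$$v=H(w,v):=\frac{\eta^2}{m}\big\|a^{-1}F(w_0+aw,a^2v)\big\|^2$$
near its solution $(0,\mu_0^2/a^2)$. By Lemma 4 and $\|\Phi_*(w_0)\|\le Ca$, each derivative of $H$ at this point is bounded independently of $w_0$.

If $\mu_0>0$, then (6) gives $\|\partial_vF(w_0,\mu_0^2)\|\le\sqrt m/(2\mu_0)$, so
$$|\partial_vH|\le\frac{2\eta^2}{m}\cdot\frac{\sqrt m\,\mu_0}{\eta}\cdot\frac{\sqrt m}{2\mu_0}=\eta .$$
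If $\mu_0=0$, then $F(w_0,0)=0$ and $\partial_vH=0$. In either case, the implicit function theorem gives a smooth solution $v(w)$ whose derivatives at $0$ are bounded independently of $w_0$. This solution is nonnegative because $H\ge0$. By uniqueness of the fixed point, it equals $a^{-2}\mu(w_0+aw)^2$. Rescaling proves (R1).

It remains to verify (5). Put $z=x-y$, so that $x=[z]_++\Phi_{\rm NR}(x,y)$. If $\Delta(x,y)\le b$, then $\sigma(z)\le b$ and $x\in B([z]_+,b)$. Hence, on bounded subsets of $\mathbb R^{2n}$,
$$\operatorname{vol}\{\Delta\le b\}\le Cb^{n+1}.\tag{11}$$
Since $\sigma([z]_+)\le\sigma(z)$, we also have $\sigma(x)\le\sqrt2\,\Delta(x,y)$.

Take $k=1$, $p=n+10$ and $\tau=\kappa_*$, and put $g(x):=1+\sigma(x)/h$. By (11),
$$\int_XWg^6dx\le Ch^2\int_X\int_{B(0,6\sqrt n)}(1+\Delta/h)^{-n-2}dy\,dx\le Ch^{n+3}.$$
As $6\tau/(1-\tau)=2(n-1)\ge2$, Hölder's inequality gives
$$\int_XW^\tau dx\le\Big(\int_XWg^6dx\Big)^\tau\Big(\int_Xg^{-2(n-1)}dx\Big)^{1-\tau}\le Ch^{(n+3)\tau+1-\tau}=Ch^n .$$
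Lemma 3 completes the proof. ∎

## 3 Lower bounds on the number of scenarios

All the lower bounds come from one family of strongly monotone problems. Let $e_1,\dots,e_n$ be the coordinate vectors, and put
$$M_0:=\begin{cases}3I-e_1e_1^T&\text{if }m=1,\\ 3I-e_1e_1^T+e_1e_n^T&\text{if }m\ge2.\end{cases}$$
Fix a sufficiently small $\delta\in(0,\frac14]$, depending only on $\mathcal K$. Under the law $P_0$, the entries of $M-M_0$ are independent, with a common smooth density supported in $[-\delta/n,\delta/n]$. The vector $q$ is independent of $M$ and uniform on $[-1,1]^n$. On the support of $P_0$,
$$\|M-M_0\|\le\delta,\qquad \|M\|\le5,\qquad z^TMz\ge\tfrac32\|z\|^2\quad(z\in\mathbb R^n).\tag{12}$$
Let $\mathcal P_0$ consist of the laws with $\frac12\le dP/dP_0\le\frac32$. Under such a law, the conditional density of $q$ is at most $3\cdot2^{-n}$. Hence $\mathcal P_0\subset\mathcal P$.

### 3.1 A general estimate

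We use the following volume formula of Vitale.

**Lemma 6** [15] *Let $F:\Xi\to\mathbb R^J$ be integrable, and let $\xi^1,\dots,\xi^J$ be independent with law $P_0$. Then*
$$\operatorname{vol}\{\mathbb E_{P_0}[uF]\mid u:\Xi\to[0,1]\text{ measurable}\}=\frac1{J!}\,\mathbb E\big|\det(F(\xi^1),\dots,F(\xi^J))\big|.$$

By a *$d$-dimensional patch* we mean the graph of a smooth map over a cube in $d$ of the coordinates. From now on, $p:=n+3$.

**Lemma 7** *Let $\Psi\in\mathcal M$, $r\in\{1,2\}$ and $d,k\in\{1,\dots,n\}$. Let $Z\subset B(0,\frac1{10})$ be a $d$-dimensional patch, and let $Y(x)\subset B(0,\frac1{10})$ for $x\in Z$. Suppose that the following conditions hold uniformly for small $h>0$.*

(a) *Each $Y(x)$ contains at least $ch^{k-n}$ points $y$ whose cubes $y+[-h,h]^n$ are disjoint.*

(b) *For $x\in Z$ and $y\in Y(x)$, the $L^1$ distance on $y+[-h,h]^n$ from $\Psi(x,\cdot)$ to the polynomials of degree less than $p$ is at least $ch^{n+r}$.*

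(c) *For $x,\tilde x\in Z$, $y\in Y(x)$ and $0<a\le2$, the function $\Psi(\tilde x,\cdot)$ is within $Ca^r$ of an affine function on $B(y,a)$.*

(d) *For $(M,q)\in\operatorname{supp}P_0$, an $h$-separated subset of $Z$ has at most $Ch^{-[d-k]_+}$ points $x$ with $\operatorname{dist}(Mx+q,Y(x))\le\sqrt n\,h$.*

*Put $\kappa:=d/(r+k+\frac12[d-k]_+)$. Then at least $2^{c\varepsilon^{-\kappa}}$ balls of radius $\varepsilon$ in $C(X)$ are needed to cover $\{\theta_P\mid P\in\mathcal P_0\}$, and*
$$\sup_{P\in\mathcal P_0}N_\Psi(P,\varepsilon)\ge c\,\varepsilon^{-\kappa}/\log(1/\varepsilon).\tag{13}$$

*Proof* We construct perturbations of $P_0$ that act almost independently on the values of $\theta_P$ at many points.

(1) *The perturbations.* Let $\Lambda\ge\sqrt n$ be a constant to be chosen. Select $\Lambda h$-separated points $x_1,\dots,x_J\in Z$ with $J\ge c(\Lambda h)^{-d}$. For each $x_i$, select $\lceil ch^{k-n}\rceil$ disjoint cubes as in (a).

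By (b) and $L^1$–$L^\infty$ duality, there is a function $b_i$, supported on these cubes, such that $|b_i|\le1$, its restriction to each cube is orthogonal to all polynomials of degree less than $p$, and
$$\int\Psi(x_i,y)b_i(y)\,dy\ge ch^{r+k}.$$
Define
$$U_i(\xi):=b_i(Mx_i+q),\qquad F_j(\xi):=f(x_j,\xi)-\theta_{P_0}(x_j),\qquad A_{ji}:=\mathbb E_{P_0}[F_jU_i].$$
For small $h$, we have $\operatorname{supp}b_i-Mx_i\subset[-1,1]^n$. Therefore $\mathbb E_{P_0}U_i=0$ and
$$A_{ji}=2^{-n}\int\mathbb E_M\big[\Psi(x_j,y+M(x_j-x_i))\big]\,b_i(y)\,dy.$$
In particular, $A_{ii}\ge ch^{r+k}$.

(2) *Diagonal dominance.* Let $z=x_j-x_i\ne0$. Some coordinate of $z$ has absolute value at least $\|z\|/\sqrt n$. Conditioning on the other columns of $M$ shows that $Mz$ has a smooth density whose derivatives of order $p$ have $L^1$ norm at most $C\|z\|^{-p}$. This density is supported in $B(0,5\|z\|)$.

Consider one of the cubes supporting $b_i$. Subtract from $\Psi(x_j,\cdot)$ the affine function given by (c) at the center of that cube, with $a=7\|z\|$. Placing the derivatives on the density gives, throughout the cube,
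$$\big\|\nabla_y^p\,\mathbb E_M[\Psi(x_j,y+Mz)]\big\|\le C\|z\|^{r-p}.$$
Taylor's theorem and the orthogonality of $b_i$ now give $|A_{ji}|\le Ch^{k+p}\|x_j-x_i\|^{r-p}$. Since the points are separated and $p-r>n$,
$$\sum_{j\ne i}|A_{ji}|\le C\Lambda^{r-p}h^{r+k},$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that this sum is at most $A_{ii}/2$. Gershgorin's theorem yields
$$|\det A|\ge(ch^{r+k})^J.\tag{14}$$

(3) *The covering number.* Let $F=(F_j)_j$ and $U=(U_i)_i$. By (d), $\|U\|\le Ch^{-[d-k]_+/2}$ on $\operatorname{supp}P_0$. Expanding the determinants gives the Cauchy–Binet identity
$$\det A=\frac1{J!}\,\mathbb E\big[\det(F(\xi^1),\dots,F(\xi^J))\det(U(\xi^1),\dots,U(\xi^J))\big].$$
Bound the second determinant by Hadamard's inequality. By (14), the set in Lemma 6 then has volume at least $(ch^{d/\kappa})^J$.

For $0\le u\le1$, the density $1+\frac12(u-\mathbb E_{P_0}u)$ defines a law $P\in\mathcal P_0$ with
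$$\theta_P(x_j)=\theta_{P_0}(x_j)+\tfrac12\mathbb E_{P_0}[uF_j].$$
Thus the vectors $(\theta_P(x_j))_j$ fill a set of volume at least $(c_0h^{d/\kappa})^J$. The image in $\mathbb R^J$ of a ball of radius $\varepsilon$ in $C(X)$ has volume at most $(2\varepsilon)^J$. Choosing $h$ by $c_0h^{d/\kappa}=4\varepsilon$ shows that at least $2^J\ge2^{c\varepsilon^{-\kappa}}$ balls are needed.

(4) *The number of scenarios.* Suppose that $N$ scenarios suffice for every $P\in\mathcal P_0$. Since $\kappa<2$, we may assume $N\le\varepsilon^{-2}$. Round the scenarios to a $c\varepsilon^2$-net of $\Xi$ and the weights to multiples of $c\varepsilon/N$. As $f$ is Lipschitz, this changes the sum in (3) by at most $\varepsilon$. There are at most $\exp(CN\log(1/\varepsilon))$ rounded sums, and the balls of radius $2\varepsilon$ around them cover all $\theta_P$ with $P\in\mathcal P_0$. Comparison with step (3) proves (13). ∎

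For the applications, write $x=(s,x')$ and $y=(t,y')$, where $s,t\in\mathbb R^\nu$ are the first blocks. Put $\bar s:=\frac1{100}(1,1,0,\dots,0)$ if $\nu\ge2$, and $\bar s:=0$ if $\nu=1$. We use the $(n-1)$-dimensional patch
$$Z_0:=\{(s,x')\mid\lambda_1(s)=0,\ \|s_2-\bar s_2\|_\infty\le\delta,\ \|x'\|_\infty\le\delta\}.$$
Absent components are omitted, and $u^1:=1$ when $\nu=1$.

### 3.2 The case of an arbitrary merit function

**Theorem 4** *For every $\Psi\in\mathcal M$, the conclusions of Lemma 7 hold with $\kappa=\kappa_*$. In particular,*
$$N_\Psi(\varepsilon)\ge c\,\varepsilon^{-(n-1)/(n+2)}/\log(1/\varepsilon).$$

*Proof* Let $\bar x'$ be an interior point of $\mathcal K^{n_2}\times\cdots\times\mathcal K^{n_m}$ of norm $\frac1{100}$, omitted if $m=1$. Take
$$Z:=Z_0+(0,\bar x'),\qquad Y(x):=\{0\},\qquad (d,k,r)=(n-1,n,2).$$
For small $\delta$, the patch $Z$ lies in the boundary of $\mathcal K$.

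Condition (a) is immediate. For $x\in\mathcal K$ we have $\|\Phi_{\rm NR}(x,y)\|\le\|y\|$, so (1) gives (c). By (12), the set of $x$ with $\|Mx+q\|\le\sqrt n\,h$ has diameter $O(h)$, which gives (d).

Suppose that (b) fails. Then there are $x_j\in Z$, $h_j>0$ and polynomials $T_j$ of degree less than $p$ such that
$$\int_{[-1,1]^n}\big|h_j^{-2}\Psi(x_j,h_jv)-T_j(v)\big|\,dv\to0.$$
The functions $g_j(v):=h_j^{-1}\|\Phi_{\rm NR}(x_j,h_jv)\|$ are $1$-Lipschitz and vanish at $0$. By self-duality, there is a unit vector $v_j\in\mathcal K$ orthogonal to the boundary point $x_j$. Complementarity gives $g_j(av_j)=0$ for $0\le a\le1$. Since $x_j+h_jv_j\in\mathcal K$, we also have $g_j(-v_j)=1$.

By (1), the polynomials $T_j$ are bounded in $L^1$. Passing to a subsequence, we have $v_j\to\bar v$, and $g_j\to g$ and $T_j\to T$ uniformly on the cube. The limit $T$ is a polynomial satisfying
$$c_1g^2\le T\le c_2g^2.$$
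It vanishes on the segment from $0$ to $\bar v$, and hence on the whole line through that segment. This contradicts $T(-\bar v)\ge c_1$.

Thus (b) holds, and Lemma 7 gives $\kappa=(n-1)/(n+2)$. ∎

### 3.3 The cases of $\phi_{\rm NR}$ and $\phi_{\rm FB}$

**Theorem 5** *The conclusions of Lemma 7 hold for $\Psi_{\rm NR}$ with $\kappa=\kappa_{\rm NR}$, and for $\Psi_{\rm FB}$ with $\kappa=\kappa_{\rm FB}$.*

*Proof* Condition (c) holds for $\Psi_{\rm NR}$ with $r=1$ by local Lipschitz continuity. It holds for $\Psi_{\rm FB}$ with $r=2$ because the gradient is Lipschitz. In each case below, $Y(x)$ is a smooth piece of dimension $n-k$ and of size bounded below, so (a) holds.

Both merit functions are sums over blocks. By Fubini's theorem, (b) follows from a uniform expansion of the first block,
$$\|\phi(s,t+hv)\|^2=T(v)+h^r\chi_{s,t}(v)+O(h^{r+1}),\qquad v\in[-1,1]^\nu,\tag{15}$$
where $T$ has degree at most two and the $\chi_{s,t}$ form a compact family of continuous functions containing no polynomial. Indeed, such a family has positive $L^1$ distance from the polynomials of degree less than $p$. We verify (15) and (d) in three cases.

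(I) Consider $\phi_{\rm NR}$. Take
$$Z:=\tfrac1{100}e_1+[-\delta,\delta]^n,\qquad Y(x):=x-Z_0,\qquad (d,k,r)=(n,1,1).$$
For $z$ near $\bar s$, we have $[z]_+=z+[-\lambda_1(z)]_+u^1(z)$. Put $z_0:=s-t$, so that $\lambda_1(z_0)=0$. Then (15) holds with
$$\chi_{s,t}(v)=-2\,t^Tu^1(z_0)\,[\nabla\lambda_1(z_0)^Tv]_+ .$$
This is not a polynomial, since $t^Tu^1(z_0)=s^Tu^1(z_0)>0$ for $s$ in the interior of $\mathcal K^\nu$.

By (12), the map $x\mapsto(I-M)x-q$ sends the points counted in (d) to $h/2$-separated points. These lie within $\sqrt n\,h$ of $Z_0$, so there are $O(h^{1-n})$ of them. Lemma 7 gives $\kappa=2n/(n+3)$.

(II) Consider $\phi_{\rm FB}$ with $\nu\ge2$. Take $(d,k,r)=(n-1,\nu-1,2)$ and
$$Z:=Z_0,\qquad Y(x):=\{(\beta s,y')\mid|\beta|\le\delta,\ \|y'\|_\infty\le\delta\}.$$
At $\omega=(s,\beta s)$ we have $\gamma=0$. Let $\Gamma$ be the Jacobian of $\gamma$ with respect to $t$ at this point. By (7) and (8), expansion (15) holds with
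$$\chi_{s,t}(v)=-2\sqrt2\,\|\omega\|\,(V^T\Gamma v)\,\|\Gamma v\|.$$
At $\beta=0$, we have $V^T\Gamma e=\|s_2\|^2/\|s\|^2=\frac12$. Hence $\chi_{s,t}\ne0$ when $\delta$ is small. A nonzero odd function that is positively homogeneous of degree two is not a polynomial.

For (d), let $(M_{11},M_{12})$ be the first block row of $M$, and consider
$$(s_2,\beta)\mapsto(M_{11}-\beta I)s,\qquad s=(\|s_2\|,s_2).$$
For $M=M_0$, its Jacobian at $(\bar s_2,0)$ is nonsingular. Indeed, $M_{11}^{-1}\bar s=\frac1{100}(\frac12,\frac13,0,\dots,0)$ is not tangent to the boundary of $\mathcal K^\nu$ at $\bar s$. For small $\delta$, this map is therefore bi-Lipschitz on its parameter cube, uniformly in $M$. So is
$$(s_2,\beta,x')\mapsto\big((M_{11}-\beta I)s+M_{12}x',\ x'\big).$$
With suitable values of $\beta$, the points counted in (d) are sent to $ch$-separated points within $O(h)$ of a bounded part of an $(n-\nu)$-dimensional plane. Their number is $O(h^{-(n-\nu)})$, as required. Lemma 7 gives $\kappa=2(n-1)/(n+\nu+2)$.

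(III) Consider $\phi_{\rm FB}$ with $m\ge2$. Take
$$Z:=\{0\}\times[-\delta,\delta]^{n-\nu},\qquad Y(x):=Z_0,\qquad (d,k,r)=(n-\nu,1,2).$$
Since $\phi_{\rm FB}(0,t)=-2[-t]_+$, expansion (15) holds with the nonpolynomial function
$$\chi_{0,t}(v)=4\|u^1(t)\|^2\,[-\nabla\lambda_1(t)^Tv]_+^2.$$

Let $g(x)$ be the value of $\lambda_1$ on the first block of $Mx+q$. The first block of $Me_n$ is within $\delta$ of $e$. By superadditivity of $\lambda_1$, the Lipschitz function $g$ therefore increases at rate at least $\frac12$ in the direction $e_n$. Replacing the last coordinate of $x$ by $g(x)$ is consequently a bi-Lipschitz map on $Z$. The points counted in (d) satisfy $|g(x)|\le Ch$, so there are $O(h^{1-d})$ of them. Lemma 7 gives $\kappa=2(n-\nu)/(n-\nu+5)$.

If $m=1$, the second term in $\kappa_{\rm FB}$ is zero and (II) suffices. If $\nu=1$, the two terms coincide and (III) suffices. Otherwise both cases apply. This completes the proof. ∎

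*Remark 1* Step (4) of Lemma 7 also applies when the scenarios range over all of $\Xi$ and the weights are real numbers with $\sum_i|\pi_i|\le1/\varepsilon$. Theorems 4 and 5 therefore cover cubature rules with such signed weights. For $\Psi_{\rm NR}$, each summand may in addition use the smoothed function $\|\Phi^{\mu_i}\|^2$ with its own constant $\mu_i\in[0,1]$. By (6), this adds only one Lipschitz parameter per scenario. Thus the smoothing used in [9] cannot lower the exponent $\kappa_{\rm NR}$.

## 4 Comparison between $\phi_{\rm NR}$, $\phi_{\rm FB}$ and $\Phi_*$

Theorems 1–5 establish (4). For every cone under consideration,
$$\kappa_*<\frac{n-1}{n+1}\le\kappa_{\rm FB}\le\frac{2(n-1)}{n+4}<\kappa_{\rm NR}<2 .$$
Hence $\phi_{\rm FB}$ always has a smaller exponent than $\phi_{\rm NR}$, and neither is optimal. Table 1 gives examples. Its last column concerns four-dimensional cones, the type that occurs in the power flow model of [9].

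**Table 1** Exponents in (4)

| Merit function | $\mathcal K^n$ | $\mathcal K^{10}$ | $(\mathcal K^4)^{10}$ |
|---|---|---|---|
| $\Psi_{\rm NR}$ | $2n/(n+3)$ | $20/13$ | $80/43$ |
| $\Psi_{\rm FB}$ | $(n-1)/(n+1)$ | $9/11$ | $72/41$ |
| $\Psi_*$ | $(n-1)/(n+2)$ | $3/4$ | $13/14$ |

On one large cone, $\phi_{\rm FB}$ is nearly optimal and has about half the exponent of $\phi_{\rm NR}$. On a product of many small cones, both classical exponents approach $2$, while $\kappa_*$ stays below $1$.

The worst distribution in (4) may depend on $\varepsilon$. We next show that one fixed problem exhibits all three exponents.

**Theorem 6** *There is a law $P\in\mathcal P_0$ such that*
$$\limsup_{\varepsilon\to0}\frac{\log N_\Psi(P,\varepsilon)}{\log(1/\varepsilon)}=\kappa$$
*for each of the pairs $(\Psi,\kappa)=(\Psi_*,\kappa_*)$, $(\Psi_{\rm FB},\kappa_{\rm FB})$ and $(\Psi_{\rm NR},\kappa_{\rm NR})$.*

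*Proof* The space $\mathcal P_0$ is complete in total variation, and $P\mapsto\theta_P\in C(X)$ is continuous. Fix one of the pairs, a rational $\kappa'\in(0,\kappa)$ and an integer $j\ge1$. Let $\mathcal A$ consist of those $P\in\mathcal P_0$ such that, for every $\varepsilon\in(0,\frac12)$, the function $\theta_P$ has distance at most $\varepsilon$ from the convex combinations of at most $j\varepsilon^{-\kappa'}$ functions $f(\cdot,\xi)$, $\xi\in\Xi$.

The set $\mathcal A$ is closed. By the rounding argument in Lemma 7, its objectives are covered by $\exp(C_j\varepsilon^{-\kappa'}\log(1/\varepsilon))$ balls of radius $2\varepsilon$.

If $\mathcal A$ had an interior point $P$, it would contain $(1-a)P+a\mathcal P_0$ for some $a>0$. The objectives of these laws form a translate of $a\{\theta_{P'}\mid P'\in\mathcal P_0\}$. This contradicts the covering bound of Theorem 4 or 5 as $\varepsilon\to0$. Hence $\mathcal A$ is nowhere dense.

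By Baire's theorem, some $P$ lies outside all of these countably many sets. For this law, each upper limit is at least the corresponding $\kappa$. Theorems 1–3 give the reverse inequalities. ∎

*Remark 2* The lower bounds depend on the randomness entering the complementarity function. In the slack model (46) of [9], the only expectation is $\mathbb E\|y-Mx-q\|^2$, a quadratic polynomial in $(x,y)$. Lemma 2(i) reproduces it exactly with $O(n^2)$ scenarios. Theorem 4 shows that no choice of $\Psi\in\mathcal M$ gives model (2) this property.

## 5 Conclusions

For affine SSOCCPs with bounded data and a bounded conditional density, we have determined the best exponent for uniform scenario approximation of the ERM objective on a cube. Among locally Lipschitz merit functions comparable to the squared natural residual, it is $(n-1)/(n+2)$ on every product of second-order cones. A self-smoothed natural residual attains it. We have also found the exact exponents of $\phi_{\rm NR}$ and $\phi_{\rm FB}$.

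These results are asymptotic for a fixed cone, and we have not controlled the growth of the constants with $n$. The upper bounds use knowledge of the distribution, so they bound the size of the approximating problem rather than the number of observations needed to learn it. The upper and lower bounds in (4) differ by a factor of order $\log^3(1/\varepsilon)$, and we do not know the exact logarithmic order.
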